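# Removing long memory at the boundary: optimal rates and uniform inference for the quantile density function

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the data have a Gaussian copula with memory parameter $d\in(0,1/2)$, the usual estimators of the marginal distribution converge no faster than $n^{d-1/2}$, which can be an arbitrarily small power of $n$. I show that this barrier disappears if the quantile density is positive and smooth up to the boundary of $[0,1]$. The distortion caused by the memory is singular at the boundary, so it can be estimated from the lower order statistics and removed. For every $d<1/2$, the corrected kernel quantile density estimator attains the rate $n^{-s/(2s+1)}$ of independent sampling up to a logarithmic factor, where $s$ is the smoothness. Confidence bands calibrated on independent uniform samples are asymptotically exact on all of $[0,1]$. Quantiles and the mean can be estimated at the same rate. Lower bounds match up to logarithmic factors.

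## 1 Introduction

The quantile density (QD) $q=Q'$ determines the precision of sample quantiles and describes a distribution up to its location (Parzen, 1979). It is usually estimated by smoothing the sample spacings (Siddiqui, 1960; Falk, 1986; Jones, 1992). For independent data, Franguridi (2022) corrects the boundary bias of this estimator and uses its asymptotic pivotality to construct confidence bands on $[0,1]$. Jacobsen and Neumeyer (2026) obtain pointwise boundary results for a local polynomial estimator.

Weak dependence has no first-order effect on kernel density bands (Neumann, 1998), but long memory does. In the standard model, the observations are a transformation of a Gaussian sequence whose correlations decay like $j^{2d-1}$. The empirical distribution then converges at the rate $n^{d-1/2}$ (Dehling and Taqqu, 1989), and kernel density estimators inherit this rate (Csörgő and Mielniczuk, 1995). For linear processes, Liu and Wu (2010) show that the classical density bands survive only if the bandwidth is small enough for the local noise to dominate the long-memory term. In all these results, the attainable accuracy deteriorates without limit as $d\to1/2$.

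I show that, in the Gaussian model, this deterioration can be avoided. Suppose that $q$ is positive and has smoothness $s\ge1$ on the closed interval $[0,1]$. The case $s=1$ covers the distributions considered by Franguridi (2022). Put $\varepsilon_n=n^{-s/(2s+1)}$. Up to logarithmic factors, the rates are as follows.

| Target | Usual estimators | Minimax rate, proved here |
|---|---|---|
| QD, uniformly on $[0,1]$ | $\max(\varepsilon_n,\,n^{d-1/2})$ | $\varepsilon_n$ |
| Quantile function, mean | $n^{d-1/2}$ | $\min(\varepsilon_n,\,n^{d-1/2})$ |

For example, if $q$ is Lipschitz and $d=0.45$, the sample mean converges at the rate $n^{-1/20}$, while my estimator of the mean converges at nearly the rate $n^{-1/3}$. The correction also restores pivotality, so that critical values simulated from independent uniform samples give asymptotically exact bands. The procedure uses only the order statistics, estimates no correlations, and does not require stationarity.

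The reason is as follows. A long-memory sample resembles an independent sample from a randomly distorted distribution. On the quantile scale, the density of the distortion is a polynomial in $\Phi^{-1}(u)$. In the interior of $[0,1]$, it cannot be told apart from $q$. Near zero, it behaves like a polynomial in $\log u$, whereas $q$ behaves like a polynomial in $u$. The distortion can therefore be estimated near zero and then undone everywhere.

The Hermite expansion of the distortion is classical (Dehling and Taqqu, 1989; for general correlation matrices, see Azriel and Schwartzman, 2015). Learning a global quantity from a tail recalls identification at infinity in selection models (Chamberlain, 1986). My proofs use the Poisson embedding of dependent samples of Neumann (1998) and Popov and Teixeira (2015). As far as I know, it has not been observed that the distortion can be recovered when the marginal distribution is unknown.

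Section 2 states the model. Section 3 defines the correction and gives its expansion and rates. Section 4 treats confidence bands, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the Appendix.

## 2 Setup and kernel quantile density estimator

Let $\Phi$ and $\phi$ be the standard normal CDF and density, and write $z(u)=\Phi^{-1}(u)$ and $\ell=\log n$. The observations are
$$X_i=Q(U_i),\qquad U_i=\Phi(Z_i),\qquad (Z_1,\dots,Z_n)\sim N(0,\Sigma),$$
where $\Sigma=(\rho_{ij})$ is a correlation matrix and $Q=F^{-1}$. Both $F$ and $\Sigma$ are unknown. Fix $s\ge1$, constants $L,B>1$, and an integer $R\ge1$. Let $k=\lceil s\rceil-1$.

**Assumption 1 (Marginal distribution).** On $[0,1]$, the function $q=Q'$ satisfies $q\ge1/L$, $|q^{(j)}|\le L$ for $0\le j\le k$, and $|q^{(k)}(u)-q^{(k)}(v)|\le L|u-v|^{s-k}$.

**Assumption 2 (Dependence).**

1. $n^{-1}\sum_{i,j}|\rho_{ij}|^{R+1}\le B$.
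2. $\operatorname{Var}(Z_i\mid Z_1,\dots,Z_{i-1})\ge1/B$ for all $i$.

**Assumption 3 (Kernel and bandwidth).** The kernel $K$ is a symmetric probability density of bounded variation that vanishes outside $[-1/2,1/2]$. The bandwidth is $h=n^{-\eta}$ with $0<\eta<1$.

Assumption 2.1 asks only that some power of the correlations be summable. It holds if $|\rho_{ij}|\le C|i-j|^{2d-1}$ and $(R+1)(1-2d)>1$, so every $d<1/2$ is covered. Assumption 2.2 holds if the eigenvalues of $\Sigma$ are at least $1/B$. Examples include fractional Gaussian noise with long memory, fractionally integrated white noise, and lattice fields with power-law correlations and a nugget. All stochastic orders below are uniform over the pairs $(F,\Sigma)$ satisfying Assumptions 1 and 2.

Let $\hat Q(u)=X_{(\lfloor nu\rfloor+1)}$ for $u<1$ and $\hat Q(1)=X_{(n)}$. Write $K_h=h^{-1}K(\cdot/h)$ and $\psi_h(u)=\int_0^1K_h(y-u)\,dy$. Define the boundary-corrected kernel
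$$K_{u,h}(y)=K_h(y-u)\,\pi_u\!\left(\frac{y-u}{h}\right),$$
where $\pi_u$ is the polynomial of degree at most $k$ for which
$$\int_0^1K_{u,h}(y)(y-u)^j\,dy=1\{j=0\},\qquad j=0,\dots,k.$$
The kernel quantile density (KQD) estimator is
$$\hat q(u)=\sum_{i=1}^{n-1}K_{u,h}(i/n)\,\big(X_{(i+1)}-X_{(i)}\big).\tag{1}$$
For $s=1$, we have $\pi_u=1/\psi_h(u)$, and (1) is the bias-corrected estimator of Franguridi (2022).

## 3 Memory correction and Bahadur-Kiefer expansion

Estimator (1) places the $i$th order statistic at the level $i/n$. Under long memory, these levels are systematically wrong. Let $H_r$ be the Hermite polynomials, orthonormal under $N(0,1)$, and define the unobserved averages
$$A_r=\frac1n\sum_{i=1}^nH_r(Z_i),\qquad A=(A_1,\dots,A_R).$$
The empirical distribution of the $U_i$ is close to the one with density $1+\sum_{r=1}^RA_rH_r(z(v))$.

To obtain a family of proper CDFs, let $v^\circ$ be the point of $[1/n,1-1/n]$ nearest to $v$, and put
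$$e_r(v)=H_r(z(v^\circ))-\int_0^1H_r(z(y^\circ))\,dy,\qquad W_a(u)=u+\sum_{r=1}^Ra_r\int_0^ue_r(v)\,dv.$$
For $|a|\le\ell^{-R}$ and large $n$, the map $W_a$ is an increasing bijection of $[0,1]$.

The function $\hat Q\circ W_A$ is close to $Q$, and hence nearly polynomial around zero. I estimate $A$ by imposing this property. Let $b=n^{-1/(2s+1)}$ and $\Delta g(y)=g(y+b)-g(y)$, and choose
$$\hat a\in\arg\min_{|a|\le\ell^{-R}}\ \max_{1\le j\le R}\big|\Delta^{k+2}[\hat Q\circ W_a](jb)\big|.\tag{2}$$
The criterion takes finitely many values, so the minimum is attained. The *memory-corrected* estimators are
$$\tilde Q=\hat Q\circ W_{\hat a},\qquad \tilde q(u)=\int_0^1K_{u,h}\,d\tilde Q=\sum_{i=1}^{n-1}K_{u,h}\big(W_{\hat a}^{-1}(i/n)\big)\big(X_{(i+1)}-X_{(i)}\big).\tag{3}$$
Thus the only change to (1) is that $i/n$ is replaced by $W_{\hat a}^{-1}(i/n)$.

For a Poisson process of rate $n$ on $[0,1]$, let $N(v)$ be the number of its points in $[0,v]$, divided by $n$, minus $v$. Extend $N$ to $\mathbb R$ by constants. The next theorem expresses the error of $\tilde q$ through this process, whose law involves neither $F$ nor $\Sigma$.

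**Theorem 1 (Bahadur-Kiefer expansion).** Under Assumptions 1–3,
$$|\hat a-A|=O_p(\varepsilon_n\ell^R).\tag{4}$$
Moreover, the sample and $N$ can be constructed on one probability space so that, for some $c>0$ and uniformly in $u\in[0,1]$,
$$\frac{\tilde q(u)}{q(u)}-1=-\int_0^1K_{u,h}(y)\,d_yN\big(V(u)+y-u\big)+O_p\!\left(h^s+\varepsilon_n\ell^{3R/2}+\frac{n^{-c}}{\sqrt{nh}}\right),\tag{5}$$
where $V=F\circ\tilde Q$.

**Corollary 1 (Rates of convergence).** Under Assumptions 1–3 with $h=b$,
$$\sup_{u\in[0,1]}|\tilde q(u)-q(u)|=O_p(\varepsilon_n\ell^{3R/2}),\qquad \sup_{u\in[0,1]}|\tilde Q(u)-Q(u)|=O_p(\varepsilon_n\ell^R).$$
In particular, $\int_0^1\tilde Q(u)\,du-\mathbf EX_1=O_p(\varepsilon_n\ell^R)$.

The strength of the dependence affects only the power of the logarithm. Since Assumption 2 becomes weaker as $R$ grows, any sufficiently large $R$ may be used. By a diagonal argument, letting $R\to\infty$ slowly enough gives one estimator with the rate $\varepsilon_nn^{o(1)}$ for every $d<1/2$.

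## 4 Uniform confidence bands

Consider the statistic
$$S_n=\sup_{u\in[0,1]}\sqrt{nh}\,\psi_h(u)\left|\frac{\tilde q(u)}{q(u)}-1\right|.$$
Let $S_n^0$ be the same statistic for $n$ *independent* uniform variables on $[0,1]$, computed with either (1) or (3). Let $c_{n,1-\alpha}$ be its $(1-\alpha)$-quantile, which can be simulated. This is the pseudo-sample calibration of Franguridi (2022).

**Theorem 2 (Exactness of confidence bands).** Let Assumptions 1–3 hold with $\eta>1/(2s+1)$. Then
$$\sup_{F,\Sigma}\ \sup_{t\in\mathbb R}\big|\mathbb P(S_n\le t)-\mathbb P(S_n^0\le t)\big|\to0.$$
For each $\alpha\in(0,1)$, the probability that
$$q(u)\in\left[\frac{\tilde q(u)}{1+\frac{c_{n,1-\alpha}}{\psi_h(u)\sqrt{nh}}},\ \frac{\tilde q(u)}{1-\frac{c_{n,1-\alpha}}{\psi_h(u)\sqrt{nh}}}\right]\quad\text{for all }u\in[0,1]\tag{6}$$
converges to $1-\alpha$, uniformly in $(F,\Sigma)$.

The bandwidth condition is the usual undersmoothing condition and does not involve the dependence. The relative width of (6) is the same as under independence. The next result shows that the correction is needed.

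**Proposition 1 (Failure without the correction).** In the setting of Theorem 2, let $(Z_i)$ be stationary with lag-$j$ correlation asymptotic to $c_0j^{2d-1}$, where $c_0>0$ and $\eta/2<d<1/2$. If $\tilde q$ is replaced by $\hat q$ in (6), the coverage probability converges to zero.

For instance, take $s=1$ and the bandwidth $h=n^{-3/8}$ recommended by Franguridi (2022). The uncorrected band fails for every $d>3/16$. With a suitable $R$, the corrected band is exact for every $d<1/2$.

## 5 Lower bounds

Let $\sigma_n^2=(\mathbf 1^\top\Sigma^{-1}\mathbf 1)^{-1}$ be the variance of the best linear unbiased estimator of a common mean of the $Z_i$. Say that a parameter *cannot be estimated faster than* $\delta_n$ if there is $c>0$ such that, for all large $n$, every estimator errs by at least $c\delta_n$ with probability at least $1/3$ under some admissible $F$.

**Theorem 3 (Lower bounds).** Let $\Sigma$ be known, with eigenvalues at least $1/B$, and fix $u\in(0,1)$.

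1. Under Assumption 1, $q(u)$ cannot be estimated faster than $\varepsilon_n$.
2. Under Assumption 1, neither $Q(u)$ nor $\mathbf EX_1$ can be estimated faster than $\min(\sigma_n,\varepsilon_n\ell^{-1/2})$.
3. If Assumption 1 is imposed only on a compact subinterval of $(0,1)$, then $Q(u)$ and $\mathbf EX_1$ cannot be estimated faster than $\sigma_n$. The same holds for $q(u)$ if $u\ne1/2$.

For fractionally integrated white noise with $0<d<1/2$, we have $\sigma_n\asymp n^{d-1/2}$ (Adenstedt, 1974), and the empirical distribution attains this rate (Dehling and Taqqu, 1989). Parts 1 and 2, together with Corollary 1, therefore give the minimax rates stated in the Introduction. The exponent for quantiles and the mean worsens as $d$ rises to $1/(4s+2)$ and is constant from there on. Part 3 shows that the gain is due to regularity at the boundary: no amount of interior smoothness can replace it.

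## 6 Conclusion

Under a Gaussian copula, regularity of the QD at the boundary reveals the distortion that long memory imposes on the whole sample. Removing the distortion restores, for the QD, the rate of independent sampling up to logarithms and the critical values of independent sampling. It also limits the effect of memory on the estimation of quantiles and the mean.

The results are asymptotic. The logarithmic factors come from extrapolating a polynomial of degree $R$ out of the tail, and they may be large in samples of moderate size. I have not determined their optimal powers or studied finite-sample performance. The method also relies on the Gaussian copula, which fixes the shape of the distortion. It would be useful to know which other copulas allow a similar correction.

# Appendix

Throughout, $n$ is large, and $C,c$ are positive constants that may change from line to line and do not depend on $n$, $F$ or $\Sigma$. Put
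$$m(v)=\min(v,1-v),\qquad \omega(t)=\sqrt{t\ell/n}+\ell/n,\qquad W=W_A.$$
Let $G$ be the empirical CDF of the $U_i$. For a function $g$ and an interval $I=(u,y]$, write $g(I)=g(y)-g(u)$.

The Gaussian tail bounds $z(v)^2\le2\log(1/m(v))$ and $\phi(z(v))\ge c\,m(v)$ give
$$|e_r|\le C\ell^{R/2},\qquad |e_r'(v)|\le\frac{C\ell^{R/2}}{m(v)},\qquad \int_0^1|e_r-H_r\circ z|\le\frac{C\ell^{R/2}}n.\tag{7}$$

The moment matrices that define $\pi_u$ are uniformly positive definite, because at least one half of the kernel window lies in $[0,1]$. Hence the supremum and the total variation of $K_{u,h}$ are at most $C/h$. Integration by parts gives, for right-continuous $g$ of bounded variation,
$$\Big|\int_0^1K_{u,h}\,dg\Big|\le\frac Ch\sup_{y\in[0,1],\,|y-u|\le h}|g(y)|.\tag{8}$$

## A Proof of Theorem 1 and Corollary 1

### A.1 Poisson approximation

**Lemma 1.** There are $\kappa>0$ and a joint construction of the sample and $N$ with the following property. For every $p>0$ there is $C$ such that, with probability at least $1-p$,
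$$|A|\le n^{-\kappa},\qquad |W'-1|\le n^{-\kappa},\qquad |W'(y)-W'(u)|\le n^{-\kappa}\min\Big(1,\frac{|y-u|}{m(u)}\Big)\tag{9}$$
for all $u,y$, and, for all intervals $I\subset[0,1]$,
$$|G(I)-W(I)-N(I)|\le C\big(n^{-1/2}|I|^{1/2+\kappa}+\ell/n\big),\qquad |N(I)|\le C\omega(|I|).\tag{10}$$

*Proof.* **Step 1: embedding.** Let $\Pi$ be a unit-rate Poisson process on $(0,1)\times(0,\infty)$. I use the following fact (Popov and Teixeira, 2015, Proposition 4.1). Given a probability density $g$ on $(0,1)$, let $\xi$ be the smallest number for which the graph of $\xi g$ meets a point of $\Pi$. Then $\xi$ is standard exponential and the abscissa of that point has density $g$. The remaining points, lowered by $\xi g$, form a unit-rate Poisson process. These three objects are independent.

Apply this fact successively with $g=p_i$, the conditional density of $U_i$ given $U_1,\dots,U_{i-1}$. This produces $(U_i)$ with the correct law and i.i.d. standard exponential variables $(\xi_i)$ independent of $(U_i)$. The $U_i$ are exactly the abscissae of the points of $\Pi$ on or below the graph of $nw$, where
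$$w=\frac1n\sum_{i=1}^n\xi_ip_i.$$
Define $N$ from the points of $\Pi$ of height at most $n$.

**Step 2: expansion of $w$.** Let $M_i=\mathbf E[Z_i\mid Z_1,\dots,Z_{i-1}]$. Its variance $\theta_i^2$ is at most $\theta^2:=1-1/B$. Put
$$\mu_{ir}=\mathbf E[H_r(Z_i)\mid Z_1,\dots,Z_{i-1}]=\theta_i^rH_r(M_i/\theta_i),$$
which is read as $1\{r=0\}$ if $\theta_i=0$. Mehler's formula gives
$$p_i(v)=\sum_{r\ge0}\mu_{ir}H_r(z(v)),\qquad \mathbf E\mu_{ir}\mu_{jr}=\operatorname{Cov}(M_i,M_j)^r.$$
Let $D_r=n^{-1}\sum_i\xi_i\mu_{ir}$ and $\bar D_r=n^{-1}\sum_i\mu_{ir}$. Independence of the $\xi_i$ and orthogonality of martingale differences give
$$\mathbf E(D_r-\bar D_r)^2\le\theta^{2r}/n,\qquad \mathbf E(\bar D_r-A_r)^2\le1/n.$$

For $r>R$, we have $\mathbf EA_r^2=n^{-2}\sum_{i,j}\rho_{ij}^r\le B/n$, and so $\mathbf E\bar D_r^2\le C/n$. Let $r_0$ be the even number in $\{R+1,R+2\}$. For $r\ge r_0$,
$$\mathbf E\bar D_r^2=\frac1{n^2}\sum_{i,j}\operatorname{Cov}(M_i,M_j)^r\le\theta^{2(r-r_0)}\,\mathbf E\bar D_{r_0}^2.$$
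Therefore the variables $D_r^*=D_r-A_r1\{r\le R\}$, with $A_0=1$, satisfy $\mathbf E(D_r^*)^2\le C\theta^{2r}/n$ for all $r\ge0$.

Fix $\lambda\in(\theta^2,1)$. Then $\sum_r\lambda^{-r}(D_r^*)^2=O_p(1/n)$. Mehler's formula also gives
$$\sum_{r\ge0}\lambda^rH_r(z(v))^2=\frac{\exp\{\lambda z(v)^2/(1+\lambda)\}}{\sqrt{1-\lambda^2}}\le C\,m(v)^{-2\lambda/(1+\lambda)}.$$
By the Cauchy–Schwarz inequality, simultaneously for all $v\in(0,1)$,
$$\Big|w(v)-1-\sum_{r=1}^RA_rH_r(z(v))\Big|\le O_p(n^{-1/2})\,m(v)^{-\lambda/(1+\lambda)}.\tag{11}$$

For $r\ge1$, Jensen's inequality gives $\mathbf EA_r^2\le n^{-2}\sum_{i,j}|\rho_{ij}|\le(B/n)^{1/(R+1)}$. Choose
$$0<\kappa_0<\min\Big(\frac12-\frac\lambda{1+\lambda},\ \frac1{2R+2}\Big),\qquad g_n(v)=n^{-1/2}m(v)^{-1/2+\kappa_0}.$$
Replacing $H_r\circ z$ by $e_r$ changes the sum in (11) by at most $C|A|\ell^{R/2}/n$ where $m(v)\ge1/n$, and by at most $C|A|\log^{R/2}(1/m(v))$ elsewhere. Both quantities are $O_p(1)g_n(v)$. Hence, with probability at least $1-p/2$,
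$$|A|\le Cn^{-1/(2R+2)},\qquad |w-W'|\le Cg_n.\tag{12}$$
Together with (7), this gives (9) for any $\kappa\le\kappa_0$. For the last inequality in (9), use the bound on $e_r'$ if $|y-u|\le m(u)/2$, and the bound on $e_r$ otherwise.

**Step 3: counting points.** Let $a$ range over a $1/n$-net of the ball in (12), and let $I$ range over the intervals whose endpoints are multiples of $1/n$. Above each $I$, consider the following deterministic regions:

- the strip between the graphs of $n(W_a'\pm2Cg_n)$, of area $O(n^{1/2}|I|^{1/2+\kappa_0})$;
- the two parts of the region between the graph of $nW_a'$ and the level $n$, each of area at most $n^{1-\kappa_0}|I|$;
- the rectangle $I\times(0,n]$.

There are polynomially many such regions. By Bernstein's inequality, with probability tending to one, each of them, say $\mathcal R$, satisfies
$$\big|\Pi(\mathcal R)-|\mathcal R|\big|\le C\big(\sqrt{|\mathcal R|\ell}+\ell\big).$$
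The rectangles give the bound on $N(I)$. Now take the net point $a$ nearest to $A$. By (7) and (12), the graph of $nw$ lies in the corresponding strip. Therefore
$$n|G(I)-W(I)-N(I)|\le C\Big(n^{1/2}|I|^{1/2+\kappa_0}+\sqrt{n^{1-\kappa_0}|I|\ell}+\ell\Big).$$
Since $|I|\ge1/n$, this proves (10) for grid intervals with $\kappa=\kappa_0/3$. In particular, the monotone functions $G$, $W$ and $N(v)+v$ increase by $O(\ell/n)$ over each grid cell. This extends (10) to all intervals. ∎

From now on, I work on the event of Lemma 1. Let $V_0(y)=F(\hat Q(W(y)))$ be the true level of the order statistic that an observer who knew $A$ would assign to the level $y$.

**Lemma 2.** We have $|V_0(y)-y|\le C\omega(m(y))$ for all $y$. If $t\asymp n^{-\tau}$ with $0<\tau<1$, then
$$\sup_{y\le t}|V_0(y)-y|=O_p\big(\sqrt{t/n}\big),\tag{13}$$
and, uniformly over $|y-u|\le t$,
$$V_0(y)-V_0(u)=y-u-\big[N(V_0(u)+y-u)-N(V_0(u))\big]+O\big(n^{-c}\sqrt{t/n}\big).\tag{14}$$

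*Proof.* Put $\Gamma=G-W$. By (10), $|\Gamma(I)|\le C\omega(|I|)$. Since $\Gamma(0)=\Gamma(1)=0$, also $|\Gamma(v)|\le C\omega(m(v))$. The definition of $\hat Q$ gives $|G(V_0(y))-W(y)|\le1/n$, that is,
$$W(V_0(y))-W(y)=-\Gamma(V_0(y))+O(1/n).$$
Thus $x=|V_0(y)-y|$ satisfies $x\le C\omega(m(y)+x)$, which implies $x\le C\omega(m(y))$.

By (9), linearizing $W$ at $y$ causes an error of at most $x\min(1,x/m(y))\le C\ell/n$. Hence
$$V_0(y)-y=-\frac{\Gamma(V_0(y))}{W'(y)}+O(\ell/n).\tag{15}$$
Doob's inequality gives $\sup_{v\le2t}|N(v)|=O_p(\sqrt{t/n})$. With (10) and (15), this proves (13).

For $|y-u|\le t$, (9) gives
$$|\Gamma(V_0(u))|\,|W'(y)-W'(u)|\le Cn^{-\kappa}\omega(m(u))\min(1,t/m(u))\le Cn^{-\kappa}\omega(t).$$
Subtracting (15) at $u$ from (15) at $y$ therefore yields
$$V_0(y)-V_0(u)-(y-u)=-\frac{\Gamma(V_0(y))-\Gamma(V_0(u))}{W'(y)}+O\big(n^{-\kappa}\omega(t)+\ell/n\big).$$
The absolute value $x$ of the left side satisfies $x\le C\omega(t+x)$, so $x\le C\omega(t)$.

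On the right side, replace $W'(y)$ by $1$, then $\Gamma$ by $N$, and then $V_0(y)$ by $V_0(u)+y-u$. The three errors are of orders
$$n^{-\kappa}\omega(t),\qquad n^{-1/2}t^{1/2+\kappa}+\ell/n,\qquad \omega(\omega(t)).$$
Each is $O(n^{-c}\sqrt{t/n})$ because $0<\tau<1$. ∎

### A.2 Recovering the distortion

The next lemma quantifies how far the distortion is from a polynomial near zero. Let $J=R+k+2$.

**Lemma 3.** For all $a\in\mathbb R^R$,
$$\max_{1\le j\le R}\big|\Delta^{k+2}W_a(jb)\big|\ge c\,b\,\ell^{-R}|a|.$$

*Proof.* Let $\Lambda=-z(b)$, so that $\Lambda\to\infty$ and $\Lambda^2\le2\ell$. Write
$$\sum_{r=1}^Ra_rH_r(\zeta)=\beta_0+\sum_{r=1}^R\beta_r\{\Lambda(\zeta+\Lambda)\}^r,\qquad \beta=(\beta_1,\dots,\beta_R).$$
Comparing the nonconstant coefficients gives $|a|\le C\ell^R|\beta|$.

By Mills' ratio, $\Phi(-\Lambda+t/\Lambda)/\Phi(-\Lambda)\to e^t$ locally uniformly in $t$. Hence $\Lambda(z(bx)+\Lambda)\to\log x$ uniformly on $[1,J]$. The truncation in $e_r$ is inactive on $[b,Jb]$. Thus, up to an affine function of $x$ and uniformly on $[1,J]$,
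$$b^{-1}W_a(bx)=g_\beta(x)+o(1)|\beta|,\qquad g_\beta(x)=\sum_{r=1}^R\beta_r\int_1^x\log^ry\,dy.$$
It remains to show that the linear map from $\beta$ to the unit-step differences of order $k+2$ of $g_\beta$ at $1,\dots,R$ is injective. This map does not depend on $n$.

If all these differences vanish, then $g_\beta$ agrees with a polynomial of degree at most $k+1$ at the points $1,\dots,J$. By Rolle's theorem, $g_\beta^{(k+2)}$ has at least $R$ distinct zeros.

Suppose $\beta\ne0$. Then $g_\beta''(x)=x^{-1}P(\log x)$ for a nonzero polynomial $P$ of degree at most $R-1$. Differentiation maps $x^{-j}P(\log x)$ to $x^{-j-1}(P'-jP)(\log x)$, which preserves the degree when $j\ge1$. Hence $g_\beta^{(k+2)}$ has at most $R-1$ zeros, a contradiction. ∎

*Proof of (4).* For $|a|\le\ell^{-R}$, let $T_a=W^{-1}\circ W_a$, so that $\hat Q\circ W_a=Q\circ V_0\circ T_a$. For $y\le Jb$, (7) and (9) give $T_a(y)\le2Jb$ and
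$$T_a(y)-y=(W_a-W)(y)\{1+O(n^{-\kappa})\},\qquad |(W_a-W)(y)|\le Cb\,\ell^{R/2}|a-A|.$$
Note that $q=q(0)+O(b)$ on $[0,2Jb]$ and that $\sqrt{b/n}=b^{s+1}=b\varepsilon_n$. By (13), uniformly in $a$ and in $y\le Jb$,
$$\hat Q(W_a(y))=Q(y)+q(0)(W_a-W)(y)+O(n^{-c}b|a-A|)+O_p(b\varepsilon_n).$$

Taylor's theorem gives $\Delta^{k+2}Q(jb)=O(b\varepsilon_n)$. Also, $(W_a-W)(y)=W_{a-A}(y)-y$. By Lemma 3, the criterion in (2) is therefore at least
$$cb\,\ell^{-R}|a-A|-O_p(b\varepsilon_n),$$
uniformly in $a$. At $a=A$, which is feasible by (9), the criterion is $O_p(b\varepsilon_n)$. Comparing its values at $\hat a$ and $A$ proves (4). ∎

### A.3 The expansion and the rates

Let $T=T_{\hat a}$, so that $V=V_0\circ T$, and put $\delta_n=\varepsilon_n\ell^{3R/2}$. By (4) and (7),
$$\sup|W_{\hat a}'-W'|=O_p(\delta_n),\qquad \sup|W_{\hat a}-W|=O_p(\varepsilon_n\ell^R).$$
The second bound and Lemma 2 give
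$$\sup_u|V(u)-u|=O_p(\varepsilon_n\ell^R).\tag{16}$$
Since $W_{\hat a}-W$ vanishes at $0$ and $1$, the first bound gives $|T(y)-y|\le O_p(\delta_n)\,m(y)$. Using (9), we obtain, uniformly in $y$,
$$T'(y)=\frac{W_{\hat a}'(y)}{W'(T(y))}=1+O_p(\delta_n).$$

Write $v=V(u)$, $N_u(y)=N(v+y-u)-N(v)$, and $\gamma_n=\delta_n+n^{-c}(nh)^{-1/2}$. Apply (14) with $t=2h$ at the points $T(y)$ and $T(u)$. Replacing $T(y)-T(u)$ by $y-u$ costs $O_p(h\delta_n+\omega(h\delta_n))=O_p(h\gamma_n)$. Hence, uniformly over $|y-u|\le h$,
$$V(y)=v+y-u-N_u(y)+O_p(h\gamma_n).$$

Extend $q$ beyond $[0,1]$ by its Taylor polynomials of degree $k$ at the endpoints, and extend $Q$ accordingly. Since $q$ is Lipschitz and $|N_u(y)|\le C\omega(h)=O(\gamma_n)$,
$$\tilde Q(y)=Q(V(y))=Q(v+y-u)-q(v)N_u(y)+O_p(h\gamma_n).$$
Integrate $K_{u,h}$ with respect to both sides. The moment conditions on $K_{u,h}$ and (8) yield
$$\tilde q(u)=q(v)\Big(1-\int_0^1K_{u,h}\,dN_u\Big)+O_p(h^s+\gamma_n).$$
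By (8) and (10), the integral is $O(\sqrt{\ell/(nh)})$. By (16), $q(v)=q(u)+O_p(\delta_n)$. This proves (5).

Taking $h=b$ gives the first bound in Corollary 1. The second follows from (16) and $\tilde Q=Q\circ V$. ∎

## B Proof of Theorem 2 and Proposition 1

### B.1 Proof of Theorem 2

Since $\eta>1/(2s+1)$, expansion (5) gives
$$S_n=\sup_{u\in[0,1]}\sqrt{nh}\,\psi_h(u)\Big|\int_0^1K_{u,h}\,dN_u\Big|+O_p(n^{-c}).\tag{17}$$
For $m(u)\ge h/2$, we have $\psi_h(u)=1$ and $K_{u,h}(y)=K_h^*(y-u)$, where $K^*$ is a fixed kernel of bounded variation. Define
$$\mathbb G(v)=\sqrt{nh}\int K_h^*(x-v)\,dN(x),\qquad v\in[h,1-h].$$

By Komlós, Major and Tusnády (1975), there is a Brownian motion $\mathbb B$ with $\sup_{[0,1]}|N-n^{-1/2}\mathbb B|=O_p(\ell/n)$. Integration by parts then gives $\sup|\mathbb G|=S_n^G+O_p(n^{-c})$, where
$$S_n^G=\sup_{v\in[h,1-h]}\Big|\sqrt h\int K_h^*(x-v)\,d\mathbb B(x)\Big|.$$
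This Gaussian process has constant variance $\int(K^*)^2>0$, and its values at points spaced $h$ apart are independent. Hence $S_n^G\to\infty$ in probability. Its increments have variance at most $C|v-v'|/h$, so Dudley's entropy bound gives $\mathbf ES_n^G\le C\sqrt\ell$.

**The ends.** By Lemma 2 and the bound on $T(y)-y$, we have $V(u)-u=o_p(h)$ uniformly over $m(u)\le2h$. For these $u$, the terms in (17) involve only the increments of $N$ within distance $5h$ of an endpoint. By (8) and Doob's inequality, their supremum is $O_p(1)$. The same holds for the supremum of $|\mathbb G(v)|$ over $h\le m(v)\le4h$.

**The interior.** For $u\in[2h,1-2h]$, the term in (17) equals $|\mathbb G(V(u))|$. As $u$ varies, $V(u)$ runs through all the $U_i$ between $V(2h)=2h+o_p(h)$ and $V(1-2h)=1-2h+o_p(h)$.

An interval $I$ that contains no $U_i$ satisfies $|I|/2\le W(I)\le C\omega(|I|)$ by (10), and so $|I|\le C\ell/n$. By (8) and (10), moving $v$ by $C\ell/n$ changes $\mathbb G(v)$ by $O(\ell/\sqrt{nh})$. Up to $O_p(n^{-c})$, the interior supremum in (17) thus lies between the suprema of $|\mathbb G|$ over $[4h,1-4h]$ and over $[h,1-h]$.

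Since the end contributions are $O_p(1)$ while $S_n^G\to\infty$, we conclude that
$$S_n=S_n^G+O_p(n^{-c}).\tag{18}$$

Chernozhukov, Chetverikov and Kato (2014, Corollary 2.1) show that, if $S$ is the almost surely finite supremum of the absolute value of a separable centered Gaussian process with unit variance, then
$$\sup_t\mathbb P(|S-t|\le x)\le4x(\mathbf ES+1).$$
Applying this with $x=n^{-c/2}$ and using (18) gives
$$\sup_{F,\Sigma}\ \sup_t\big|\mathbb P(S_n\le t)-\mathbb P(S_n^G\le t)\big|\to0.$$

The law of $S_n^G$ is continuous and does not depend on $(F,\Sigma)$. The corrected version of $S_n^0$ is a special case of $S_n$. For the uncorrected version, $p_i\equiv1$ and $w\equiv n^{-1}\sum_i\xi_i=1+O_p(n^{-1/2})$. Lemmas 1 and 2 then hold with $A$ replaced by $0$, and the same argument applies with $\hat a=0$. This proves the first claim.

Finally, $c_{n,1-\alpha}=O(\sqrt\ell)$, so the denominators in (6) are positive and the event (6) equals $\{S_n\le c_{n,1-\alpha}\}$. Its probability converges to $1-\alpha$ because both $S_n$ and $S_n^0$ are close to the continuous law of $S_n^G$ in Kolmogorov distance. ∎

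### B.2 Proof of Proposition 1

The variable $A_1$ is centered normal with standard deviation $\nu_n\asymp n^{d-1/2}$. For $r\ge2$, $\mathbf EA_r^2\le n^{-2}\sum_{i,j}\rho_{ij}^2=o(\nu_n^2)$. The conditions on $\eta$ give $h^s+\sqrt{\ell/(nh)}=o(\nu_n)$.

The uncorrected estimator corresponds to $T=W^{-1}$ and $V=V_0\circ T$. Fix $u\in(0,1)$. Then
$$T'(u)=1-A_1z(u)+o_p(\nu_n),\qquad |V(u)-u|\le|A_1|+o_p(\nu_n).$$
By Lemma 2, $V(y)=V(u)+T'(u)(y-u)+o_p(h\nu_n)$ uniformly over $|y-u|\le h$. As in Section A.3, it follows that
$$\hat q(u)=T'(u)\,q(V(u))+o_p(\nu_n).$$

The function $\log q$ is $L^2$-Lipschitz. Choosing $u$ with $|z(u)|\ge L^2+1$ gives $|\hat q(u)/q(u)-1|\ge|A_1|-o_p(\nu_n)$. Coverage at $u$ requires this quantity to be $O(\sqrt{\ell/(nh)})=o(\nu_n)$, an event whose probability tends to zero. ∎

## C Proof of Theorem 3

Let $F_0$ be uniform on $[0,1]$. For a smooth bounded function $g$ with $|g'|\le1/2$, let
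$$F_1(x)=\Phi\big(z(x)+g(z(x))\big).$$
Under $F_0$, the vector $(z(X_i))_i$ has the $N(0,\Sigma)$ density $\phi_\Sigma$. Under $F_1$, its density at $\zeta$ is $\phi_\Sigma(\zeta+g(\zeta))\prod_i(1+g'(\zeta_i))$, with $g$ applied coordinatewise. The Kullback–Leibler divergence is therefore
$$\mathrm{KL}=\mathbf E\Big[g(Z)^\top\Sigma^{-1}Z+\tfrac12g(Z)^\top\Sigma^{-1}g(Z)-\sum_i\log\big(1+g'(Z_i)\big)\Big].$$
Gaussian integration by parts shows that the first term has expectation $\sum_i\mathbf Eg'(Z_i)$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$,
$$\mathrm{KL}\le\tfrac12\mathbf E\big[g(Z)^\top\Sigma^{-1}g(Z)\big]+n\,\mathbf Eg'(Z_1)^2.\tag{19}$$

If $\mathrm{KL}\le1/8$, Pinsker's inequality bounds the total variation distance by $1/4$. Under $F_0$ or $F_1$, every estimator then errs by at least half the difference of the two parameter values with probability at least $3/8$. Since $L>1$, the distribution $F_1$ satisfies Assumption 1 whenever the $s$-Hölder norm of $F_1'-1$ is small enough. Below, $c_1>0$ is a sufficiently small constant.

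**Part 1.** Take $g(\zeta)=c_1b^{s+1}g_0((\zeta-z(u))/b)$, where $g_0$ is smooth and compactly supported, with $g_0(0)=0$ and $g_0'(0)=1$. The Hölder norm of $F_1'-1$ is $O(c_1)$. By (19), $\mathrm{KL}\le Cc_1^2nb^{2s+1}=Cc_1^2$. The QD of $F_1$ at $u$ equals $1/(1+c_1\varepsilon_n)$, which proves the claim.

**Part 2.** Let $\chi_0$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
$$\chi(x)=\chi_0\Big(\frac xb\Big)\chi_0\Big(\frac{1-x}b\Big),\qquad g=\delta\,\chi\circ\Phi,\qquad \delta=c_1\min(\sigma_n,\varepsilon_n\ell^{-1/2}).$$
Outside an event of probability at most $4b$, we have $g(Z_i)=\delta$ and $g'(Z_i)=0$. Everywhere, $|g'|\le C\delta\sqrt\ell$. Writing $g(Z)=\delta\mathbf 1+(g(Z)-\delta\mathbf 1)$ in (19) and using $nb=\varepsilon_n^{-2}$ gives
$$\mathrm{KL}\le\delta^2/\sigma_n^2+4Bnb\,\delta^2+Cnb\,\delta^2\ell\le Cc_1^2.$$

To check Assumption 1, write
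$$F_1(x)-x=\phi(z(x))\int_0^{\delta\chi(x)}e^{-z(x)t-t^2/2}\,dt.$$
This vanishes for $m(x)\le b$. For $m(x)\ge b$, we have $|z(x)|\le C\sqrt\ell$, and the derivatives of $z$ and $\chi$ of order $j\ge1$ are $O(m(x)^{-j})$. Hence the $j$th derivative of the integral is $O(\delta\,m(x)^{-j})$. The $j$th derivative of $\phi\circ z$ is $O(\sqrt\ell\,m(x)^{1-j})$.

By Leibniz's rule, the $j$th derivative of $F_1(x)-x$ is $O(\delta\sqrt\ell\,b^{1-j})$ for $1\le j\le k+2$. Interpolating between the two highest orders, the $s$-Hölder norm of $F_1'-1$ is $O(\delta\sqrt\ell\,b^{-s})=O(c_1)$.

Finally, $F_1\ge F_0$ everywhere, and $F_1-F_0\ge c\delta$ on each fixed compact subset of $(0,1)$. Both the $u$-quantiles and the means therefore differ by at least $c\delta$.

**Part 3.** Take $g\equiv\delta=c_1\sigma_n$, and note that $\sigma_n\le1$. Then $\mathrm{KL}\le c_1^2/2$. The quantile function of $F_1$ is $\Phi(z(u)-\delta)$, and its QD is $\exp(\delta z(u)-\delta^2/2)$. For small $c_1$, this QD satisfies Assumption 1 on the given compact subinterval. The $u$-quantile and the mean differ from those of $F_0$ by at least $c\delta$, and so does the QD at $u\ne1/2$. ∎
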